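# Exact Conditions and Sharp Thresholds for Regularized Multi-view Subspace-Preserving Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Multi-view Joint Sparse Representation (RMJSR) is used for multi-view subspace classification and clustering. Its known universal guarantee is a sufficient condition for noiseless test samples. We replace it by a condition that is necessary and sufficient, allows adversarial test noise, and can be evaluated by second-order cone programming. For randomly sampled subspaces, we then determine the universal and individual recovery thresholds, including their leading constants, for a fixed or growing number V of views. The earlier condition can be too strict by a factor of order √V. Extra views never help universal recovery. For a typical sample, however, V ≫ log N views suffice at any root-mean-square affinity below one, where N is the dictionary size.

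## 1 Introduction

When each class lies in a low-dimensional subspace, a sample can be classified or clustered by expressing it sparsely in terms of other samples. The theory of such methods asks when the representation uses only the correct class. This is called *subspace-preserving recovery*.

### 1.1 Single-view Subspace-Preserving Recovery

Geometric sufficient conditions and random models were studied in [Soltanolkotabi and Candès, 2012; You and Vidal, 2015], and noise in [Wang and Xu, 2016]. For basis pursuit, necessary and sufficient conditions appear in [Robinson *et al.*, 2019; Kaba *et al.*, 2021]. For the elastic net, [You *et al.*, 2016] characterizes recovery of a single sample through an oracle point.

### 1.2 Multi-view Subspace-Preserving Recovery

[Wang, 2024] characterizes recovery for the equality-constrained multi-view model. [Wang *et al.*, 2025] studies the RMJSR model

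$$\min_{\mathbf C\in\mathbb R^{N\times V}}\ \|\mathbf C\|_{1,2}+\frac\gamma2\sum_{v=1}^V\|y^v-\mathbf D^v\mathbf C(:,v)\|^2 .\tag{1}$$

That paper gives an Individual Theoretical Guarantee (ITG) for one test sample and a Universal Theoretical Guarantee (UTG) for a whole subspace. The UTG, its Theorem 3, requires an incoherence $\mu_M$ and a circumradius $R_M$ to satisfy

$$\mu_MR_M<1.\tag{2}$$

Condition (2) is not necessary and does not cover noise. Evaluating $R_M$ means maximizing a Euclidean norm over a polytope, which is NP-hard in general [Bodlaender *et al.*, 1990]. The ITG is stated in terms of the solution of an optimization problem, so it does not say which affinities or sampling densities suffice.

### 1.3 Paper Contributions

1. *An exact and computable UTG.* Our main theorem (Theorem 2) characterizes universal recovery at every regularization and noise level. Theorem 3 gives its geometric form.
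2. *The universal threshold.* Theorem 4 evaluates the noiseless condition for random samples, up to a factor 1+o(1). Recovery is governed by a maximum over views, whereas (2) involves a sum.
3. *The individual threshold.* Theorem 1 locates the transition for a typical sample, for any arrangement of the subspaces. Section 4 applies these results to classification and clustering.

## 2 Preliminaries

### 2.1 Notations

A dot marks a multi-view object: $\dot u=\{u^v\}_{v=1}^V$ and $\|\dot u\|^2=\sum_v\|u^v\|^2$. Unmarked norms are Euclidean. For a matrix, $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$ are the sum and the maximum of the row norms.

The columns $\mathbf d_i^v$ of $\mathbf D^v$ are unit vectors, and there are at least two classes. Class $k$ has index set $\mathcal I_k$. In view $v$ its samples lie in a subspace $\mathcal S_k^v$, with orthogonal projector $P_k^v$, which they need not span. No sample of another class lies in $\mathcal S_k^v$ for all $v$. We write

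$$\pi_i(\dot u)=\Big(\sum_v\langle \mathbf d_i^v,u^v\rangle^2\Big)^{1/2},\qquad M^v(w)=\sum_{i\in\mathcal I_k}w_i\,\mathbf d_i^v(\mathbf d_i^v)^T,$$

$$\mathcal Q_k=\{\dot u:\pi_i(\dot u)\le1\text{ for all }i\in\mathcal I_k\}.$$

### 2.2 Multi-view Subspace-Preserving Recovery

For a test sample of class $k$, a solution of (1) is a *Multi-view Subspace-Preserving Representation* (MSPR) if its nonzero rows lie in $\mathcal I_k$. Only the support is constrained, since a solution of (1) never fits a nonzero sample exactly.

The *dual point* $\dot u^*$ of $\dot y$ is the projection of $\gamma\dot y$ onto $\mathcal Q_k$. The quantities in (2) are

$$R_M=\sup_{\dot u\in\mathcal Q_k\cap\dot{\mathcal S}_k}\max_v\|u^v\|,\qquad \mu_M=\sup_{j,\dot u}\Big(\sum_v\cos^2\angle(\mathbf d_j^v,u^v)\Big)^{1/2}.$$

In $\mu_M$, the supremum runs over $j\notin\mathcal I_k$ and the dual points of samples in $\dot{\mathcal S}_k$. Zero components contribute zero.

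We address three questions.

- **Q1.** At what affinity does recovery of a typical sample break down?
- **Q2.** Exactly when are all samples recovered, and can this be checked?
- **Q3.** What follows for classification and clustering?

## 3 Main Results

### 3.1 Necessary Concepts

**Definition 1 (Recovery Index).** For $r\in(0,\infty]$ and $\varepsilon\ge0$, let

$$\mathcal Y_k(r,\varepsilon)=\{\dot y:\ \|P_k^vy^v\|\le r,\ \|(I-P_k^v)y^v\|\le\varepsilon\ \text{ for all }v\}.$$

For $j\notin\mathcal I_k$, put

$$\theta_{kj}(\gamma,r,\varepsilon)=\sup\{\pi_j(\dot u):\dot u\in\mathcal Q_k\cap\gamma\mathcal Y_k(r,\varepsilon)\},\qquad\theta_k=\max_{j\notin\mathcal I_k}\theta_{kj}.$$

The values at $r=\infty$, $\varepsilon=0$ do not depend on $\gamma$. We denote them by $\theta^\circ_{kj}$ and $\theta_k^\circ$.

Let $\nu_k(\dot y)=\max_{j\notin\mathcal I_k}\pi_j(\dot u^*)$. Part (a) below is the usual oracle-point argument [You *et al.*, 2016; Wang *et al.*, 2025].

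**Lemma 1.**

*(a) Some solution of (1) is an MSPR if and only if $\nu_k(\dot y)\le1$. If $\nu_k(\dot y)<1$, every solution is.*

*(b) The dual points of the samples in $\mathcal Y_k(r,\varepsilon)$ form exactly the set $\mathcal Q_k\cap\gamma\mathcal Y_k(r,\varepsilon)$.*

*Proof.* Put $u^v=\gamma(y^v-\mathbf D^v\mathbf C(:,v))$ and $w_i=\|\mathbf C(i,:)\|$. The optimality conditions for (1) are

$$\pi_i(\dot u)\le1,\qquad \mathbf C(i,v)=w_i\langle\mathbf d_i^v,u^v\rangle\quad\text{for all }i,v.\tag{3}$$

In particular, $w_i>0$ forces $\pi_i(\dot u)=1$. For the problem restricted to class $k$, (3) is imposed only on $\mathcal I_k$. It then gives the KKT conditions for projecting $\gamma\dot y$ onto $\mathcal Q_k$, so $\dot u=\dot u^*$.

A restricted solution padded with zeros therefore solves (1) exactly when $\nu_k\le1$. Conversely, any MSPR solution solves the restricted problem. All solutions of (1) share the same $\dot u$, because the loss is strictly convex in the fitted values. Hence $\nu_k<1$ forces $w_j=0$ outside $\mathcal I_k$. This proves (a).

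The restricted conditions also give

$$(I+\gamma M^v(w))\,u^{*v}=\gamma y^v.\tag{4}$$

The matrix $M^v(w)$ is positive semidefinite with range in $\mathcal S_k^v$, so $\dot u^*\in\gamma\mathcal Y_k$. Conversely, each $\dot u\in\mathcal Q_k\cap\gamma\mathcal Y_k$ is the dual point of $\dot u/\gamma$. □

By (3), the zero matrix solves (1) if and only if $\gamma\max_i\pi_i(\dot y)\le1$.

**Definition 2 (Random Model).** The subspaces are arbitrary and have dimension $d$. Each class has $n=\rho d$ samples, with $\rho$ in a fixed compact subinterval of $(1,\infty)$. The vectors $\mathbf d_i^v$ are independent and uniform on the unit spheres of their subspaces. Limits are taken as $d\to\infty$, and both $V$ and the number of classes may vary. We put $L=\log(NV)$.

**Definition 3 (Recovery Profile).** For $G\sim\mathcal N(0,I_V)$ and $\beta,x\in\mathbb R_+^V$, let

$$\Delta(x,G)=\min_{\|z\|\le1}\sum_v\beta_v(\sqrt{x_v}\,G_v-z_v)^2,\qquad F_\beta(x)=\langle\beta,x\rangle-\rho\,\mathbb E\Delta(x,G).$$

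With $\xi=\|G\|/\sqrt V$, the symmetric case is

$$f(t)=F_{\mathbf 1}(t\mathbf 1/V)=t-\rho\,\mathbb E(\sqrt t\,\xi-1)_+^2 .$$

**Definition 4 (Multi-view Affinity).** Let $\alpha_{kl}^v=\|P_k^vP_l^v\|_F/\sqrt d\in[0,1]$. With independent standard normals $G_{jv}$, put

$$\Gamma_j=\Big(\frac1V\sum_v(\alpha_{kl}^vG_{jv})^2\Big)^{1/2}\quad(j\in\mathcal I_l),\qquad A_k=\mathbb E\max_{j\notin\mathcal I_k}\Gamma_j .$$

The *root-mean-square affinity* is $\bar\alpha_k=\max_{l\ne k}\big(V^{-1}\sum_v(\alpha_{kl}^v)^2\big)^{1/2}$.

Each $\Gamma_j$ is $V^{-1/2}$-Lipschitz in the Gaussian variables. The Gaussian Poincaré and concentration inequalities therefore give

$$\bar\alpha_k-V^{-1/2}\le A_k\le\bar\alpha_k+\sqrt{2\log N/V}.\tag{5}$$

### 3.2 Individual Theoretical Guarantee

Our answer to Q1 involves only the model parameters.

**Theorem 1.** *Assume the random model with $L=o(d^{1/3})$. Let the $y^v$ be uniform unit vectors in $\mathcal S_k^v$, independent of each other and of the dictionary. Fix $\lambda>1$ and set $\gamma=\lambda\sqrt{d/V}$. The equation $\lambda f'(t)=\sqrt{f(t)}$ has a unique root $t_*$, and*

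$$t_*^{-1/2}\ge\max\{1/\lambda,\ 1-1/\rho\},\qquad \nu_k(\dot y)=(1+o_P(1))\sqrt{t_*}\,A_k+o_P(1).$$

*With probability tending to one:*

*(a) if $\limsup\sqrt{t_*}A_k<1$, every solution of (1) is a nonzero MSPR;*

*(b) if $\liminf\sqrt{t_*}A_k>1$, no solution of (1) is an MSPR.*

*Proof.* See Supplement C. □

**Remark 1.** If $V\gg\log N$, then (5) places the threshold at $\bar\alpha_k=t_*^{-1/2}$. Any fixed root-mean-square affinity below one is tolerated by choosing $1<\lambda<1/\bar\alpha_k$. Any fixed value below $1-1/\rho$ is tolerated for every $\lambda>1$.

### 3.3 Universal Theoretical Guarantee

Definition 1 maximizes a convex function. The main theorem shows that this problem decides universal recovery, and that it is equivalent to a convex program.

**Theorem 2.** *Let $\gamma>0$, $r\in(0,\infty]$ and $\varepsilon\ge0$, and let the dictionary be arbitrary.*

*(a) Every $\dot y\in\mathcal Y_k(r,\varepsilon)$ has an MSPR solution if and only if $\theta_k\le1$.*

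*(b) We have $\theta_k<1$ if and only if, for some $\varepsilon'>\varepsilon$, every solution for every $\dot y\in\mathcal Y_k(r,\varepsilon')$ is an MSPR.*

*(c) The number $\theta_{kj}^2$ is the value of the second-order cone program*

$$\begin{aligned}\sup_{\dot z,\ \tau\ge0,\ \sigma\ge0}\ \sum_v\tau_v\quad\text{s.t.}\quad&\tau_v=\langle\mathbf d_j^v,z^v\rangle,\\&\langle\mathbf d_i^v,z^v\rangle^2\le\tau_v\sigma_{iv},\quad\textstyle\sum_v\sigma_{iv}\le1\quad(i\in\mathcal I_k),\\&\|P_k^vz^v\|^2\le\gamma^2r^2\tau_v,\quad\|(I-P_k^v)z^v\|^2\le\gamma^2\varepsilon^2\tau_v .\end{aligned}\tag{6}$$

*The constraint containing $r$ is omitted when $r=\infty$.*

*Proof.* Lemma 1(b) gives $\theta_k=\sup_{\dot y\in\mathcal Y_k}\nu_k(\dot y)$. Part (a) then follows from Lemma 1(a).

For (b), let $b_v=\|(I-P_k^v)\mathbf d_j^v\|$, so that $b\ne0$. Membership in $\mathcal Q_k$ does not restrict the components orthogonal to $\mathcal S_k^v$. Optimizing over these components gives

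$$\theta_{kj}(\varepsilon)^2=\sup_{\dot u\in\mathcal Q_k\cap\gamma\mathcal Y_k(r,0)}\sum_v\big(|\langle\mathbf d_j^v,u^v\rangle|+\gamma\varepsilon b_v\big)^2 .$$

For $\varepsilon'>\varepsilon$ and $h=\gamma(\varepsilon'-\varepsilon)\|b\|$, it follows that

$$\sqrt{\theta_{kj}(\varepsilon)^2+h^2}\le\theta_{kj}(\varepsilon')\le\theta_{kj}(\varepsilon)+h.$$

If $\theta_k(\varepsilon)<1$, then $\theta_k(\varepsilon')<1$ for $\varepsilon'$ close to $\varepsilon$, and Lemma 1(a) applies. Conversely, recovery at level $\varepsilon'$ gives $\theta_k(\varepsilon')\le1$ by (a), and hence $\theta_k(\varepsilon)<1$.

For (c), take $\dot u\in\mathcal Q_k\cap\gamma\mathcal Y_k$ and set

$$z^v=\langle\mathbf d_j^v,u^v\rangle u^v,\qquad\tau_v=\langle\mathbf d_j^v,u^v\rangle^2,\qquad\sigma_{iv}=\langle\mathbf d_i^v,u^v\rangle^2.$$

This point is feasible for (6) and has value $\pi_j(\dot u)^2$. Conversely, given a feasible point of (6), set $u^v=z^v/\sqrt{\tau_v}$ if $\tau_v>0$ and $u^v=0$ otherwise. Then $\dot u\in\mathcal Q_k\cap\gamma\mathcal Y_k$ and $\pi_j(\dot u)^2=\sum_v\tau_v$. □

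**Remark 2.** A feasible point of (6) with value above one yields an explicit sample $\dot u/\gamma$ for which every solution uses a wrong class. For finite $r$, the index is finite even when class $k$ does not span its subspaces. In that case $R_M=\infty$, so (2) gives no information.

**Theorem 3.** *Let $a^v=P_k^v\mathbf d_j^v$. With $\min\emptyset=\infty$,*

$$(\theta_{kj}^\circ)^2=\min\Big\{\sum_{i\in\mathcal I_k}w_i:\ w\ge0,\ \ a^v(a^v)^T\preceq M^v(w)\text{ for all }v\Big\}.\tag{7}$$

*Proof.* The right side is the dual of the following program over operators $Y_v\succeq0$ on $\mathcal S_k^v$:

$$\sup\sum_v\langle a^v,Y_va^v\rangle\quad\text{s.t.}\quad\sum_v\langle\mathbf d_i^v,Y_v\mathbf d_i^v\rangle\le1\quad(i\in\mathcal I_k).$$

Small multiples of the identity are strictly feasible. The two values therefore agree, and the dual value is attained when finite.

Restricting to $Y_v=u^v(u^v)^T$ gives $(\theta^\circ_{kj})^2$, and this restriction loses nothing. Given feasible $Y_v$, put $u^v=Y_va^v/\langle a^v,Y_va^v\rangle^{1/2}$, or $u^v=0$ if the denominator vanishes. The objective is unchanged, and $u^v(u^v)^T\preceq Y_v$ by the Cauchy–Schwarz inequality. □

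**Geometric Interpretation of UTG.** A probability vector $w$ on class $k$ defines one ellipsoid per view, the image of the unit ball under $M^v(w)^{1/2}$. By (7), $\theta^\circ_{kj}<1$ exactly when a single $w$ places every projection $a^v$ in the relative interior of its ellipsoid.

**Corollary 1.** *Condition (2) implies $\theta_k^\circ<1$. Adding a view never decreases $\theta_k^\circ$, and duplicating a view leaves it unchanged.*

*Proof.* Each $\dot u\in\mathcal Q_k\cap\dot{\mathcal S}_k$ is a dual point, so $\pi_j(\dot u)\le\mu_M\max_v\|u^v\|\le\mu_MR_M$. A new view adds a constraint to (7), and a duplicate repeats one. □

We next evaluate the index for random samples. For $B\in(0,\infty]$, put

$$\Psi_B(\beta)=\sup\{F_\beta(x):0\le x_v\le B\text{ for all }v\},\qquad\beta^{(j)}=\big(\|P_k^v\mathbf d_j^v\|^2\big)_{v=1}^V .$$

**Theorem 4.** *Let class $k$ follow the random model, let all other samples be arbitrary and fixed, and let $L=o(d)$. Put $B=\gamma^2r^2/d$. For large $d$, with probability at least $1-1/N$, every $j\notin\mathcal I_k$ satisfies*

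$$\theta_{kj}(\gamma,r,0)^2=\big(1+O(\sqrt{L/d})\big)\,d\,\Psi_B(\beta^{(j)}).\tag{8}$$

*The implied constant does not depend on $V$, $\gamma$ or $r$. Moreover, $\Psi_\infty(\mathbf 1)=\max_tf(t)$, and*

$$\frac{\|\beta\|_\infty}{12\rho}\le\Psi_\infty(\beta)\le\frac{\rho}{\rho-1}\|\beta\|_\infty .\tag{9}$$

*Proof.* See Supplement B. □

**Remark 3.** By Theorem 2, noiseless universal recovery has its threshold at $d\max_j\Psi_B(\beta^{(j)})=1$.

To compare this with (2), note that dual points take every direction in $\dot{\mathcal S}_k$. Hence $\mu_M^2=\max_j\|\beta^{(j)}\|_1$. Applying (8) and (9) with one view and $\beta=1$ gives $R_M^2\ge(1-o(1))d/(12\rho)$. With probability tending to one, therefore,

$$(\theta_k^\circ)^2\asymp d\max_j\|\beta^{(j)}\|_\infty,\qquad(\mu_MR_M)^2\gtrsim d\max_j\|\beta^{(j)}\|_1 .$$

When the views have comparable coherence, (2) loses a factor of at least order $\sqrt V$.

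### 3.4 Discussion and Comparison with Other Works

| Work | Multi-view | Regularized | Exact universal condition | Sharp random thresholds |
|---|---|---|---|---|
| [Wang and Xu, 2016] | × | ✓ | × | × |
| [Robinson *et al.*, 2019; Kaba *et al.*, 2021] | × | × | ✓ | × |
| [Wang, 2024] | ✓ | × | ✓ | × |
| [Wang *et al.*, 2025] | ✓ | ✓ | × | × |
| This paper | ✓ | ✓ | ✓ | ✓ |

**Comparison to [Wang *et al.*, 2025] and [Robinson *et al.*, 2019].** Theorem 2 and Corollary 1 contain the UTG of the former. For $V=1$ and a spanning class, $\theta_k^\circ<1$ is the universal dual condition of the latter, where it is sufficient for basis pursuit.

**Comparison to group Lasso theory.** [Bach, 2008] bounds a related signal-independent condition by a semidefinite relaxation. Theorem 3 shows that a relaxation of this kind is exact in the multi-view setting. Its rounding step is a view-by-view form of the rank-one phenomenon in [Sagnol, 2011]. For $V=1$, (7) is a form of the theorem of [Elfving, 1952].

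It is known that several channels can help on average without helping in the worst case [Eldar and Rauhut, 2010]. Thresholds for support union recovery appear in [Obozinski *et al.*, 2011; Wang *et al.*, 2013]. Those results concern linearly independent active columns, whereas each class in Theorems 1 and 4 is overcomplete.

## 4 Application to Multi-view Subspace Classification and Clustering

The classifier in [Wang *et al.*, 2025] solves (1) and selects the class $l$ that minimizes $\sum_v\|y^v-\sum_{i\in\mathcal I_l}\mathbf C(i,v)\mathbf d_i^v\|$.

**Theorem 5.** *If $\theta_k(\gamma,r,\varepsilon)<1$, this classifier assigns class $k$ to every $\dot y\in\mathcal Y_k(r,\varepsilon)$ with $\gamma\max_i\pi_i(\dot y)>1$. In the setting of Theorem 1(a), it is correct with probability tending to one.*

*Proof.* In both cases the solution is a nonzero MSPR, so each wrong class scores $\sum_v\|y^v\|$. By (4), the residual of class $k$ has norm at most $\|y^v\|$ in each view. The inequality is strict in some view, since otherwise the zero matrix would have a smaller objective. □

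For clustering, each sample is represented by all the others through (1). Two samples are linked if either uses the other.

**Theorem 6.** *Take the dictionary model and $\gamma$ of Theorem 1. Compute $t_*$ with $\rho=(n-1)/d$, and let $\bar\alpha=\max_k\bar\alpha_k$. If*

$$\limsup\sqrt{t_*}\,\big(\bar\alpha+2\sqrt{\log N/V}\big)<1,$$

*then, with probability tending to one, no sample is isolated and no link joins two classes. If $V\to\infty$ and $\liminf\sqrt{t_*}\,\bar\alpha>1$, some link joins two classes with probability tending to one.*

*Proof.* See Supplement C. □

The two conditions match when $V\gg\log N$.

## 5 Worked Examples

**Two lines.** Take two classes with one sample each, spanning lines at $60^\circ$ in every view. Then $\theta_k^\circ=1/2$ and $\mu_MR_M=\sqrt V/2$. Universal recovery holds for all $V$, but (2) fails once $V\ge4$.

**Random competitors.** Let class $k$ be random, and let the other samples be uniform unit vectors in $\mathbb R^m$ in each view, with $L=o(d)$. Then $\beta_v^{(j)}=(1+o_P(1))d/m$ uniformly. The squared index is monotone and homogeneous in $\beta^{(j)}$. Theorem 4 therefore places the universal threshold at

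$$m=d^2\max_tf(t)\le\frac{\rho}{\rho-1}\,d^2 .$$

Condition (2) needs $m\ge(1-o(1))Vd^2/(12\rho)$.

**Mostly uninformative views.** Let two random classes share their subspace in 99% of the views and be orthogonal in the rest. Universal recovery fails, because $(\theta_k^\circ)^2\asymp d$. Yet $\bar\alpha=\sqrt{0.99}$. For $V\gg\log N$, $L=o(d^{1/3})$ and $1<\lambda<1/\sqrt{0.99}$, Theorem 6 shows that the clustering graph has no false link, with probability tending to one.

## 6 Conclusions

Universal recovery by RMJSR is decided by a cone program. In the random model, both universal and individual recovery have explicit thresholds, and the two respond to additional views in opposite ways. Our results assume noiseless training samples, and the thresholds also assume independent sampling across views. We do not prove connectivity of the clustering graph within a class.

## Supplementary Material

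Constants $c,C>0$ and implied constants depend only on the range of $\rho$ and, in Supplement C, on $\lambda$. Put $\delta=C_0\sqrt{L/d}=o(1)$. "With high probability" (w.h.p.) means with probability at least $1-(NV)^{-3}$. Each argument uses $O(NV)$ events, each failing with probability at most $Ce^{-cd\delta^2}$, so a large constant $C_0$ suffices.

### A. The Shape of the Dual Set

Assume that all $\beta_v>0$. Lagrange duality gives

$$\Delta(x,G)=\max_{w\ge0}\Big\{\sum_v\frac{\beta_vw}{\beta_v+w}\,x_vG_v^2-w\Big\}.$$

The maximizer $W$ is unique. Put $\zeta_v(G)=W/(\beta_v+W)\in[0,1]$. The minimizer in Definition 3 is $z_v=(1-\zeta_v)\sqrt{x_v}G_v$, so $\Delta=\sum_v\beta_vx_v\zeta_v^2G_v^2$.

The dual formula shows that $\Delta$ is convex in $x$. By Danskin's theorem, its partial derivatives are $\beta_v\zeta_vG_v^2$. Define

$$p_v=1-\rho\,\mathbb E[\zeta_vG_v^2],\qquad q_v=1-\rho\,\mathbb E[\zeta_v^2G_v^2].$$

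Then $F_\beta$ is concave, $\partial_vF_\beta(x)=\beta_vp_v$, and $F_\beta(x)=\sum_v\beta_vx_vq_v$.

We use the comparison theorem of [Gordon, 1985]. Let $Y_{ab}$ and $Y'_{ab}$ be centered Gaussian arrays. Suppose that $\mathbb EY_{ab}Y_{a'b'}\ge\mathbb EY'_{ab}Y'_{a'b'}$ always, with equality when $a=a'$. Then, for deterministic $\psi$, $\min_a\max_b(Y_{ab}+\psi_{ab})$ stochastically dominates $\min_a\max_b(Y'_{ab}+\psi_{ab})$. Finite nets extend this to continuous processes and continuous $\psi$ on compact sets.

The following pair of processes comes from [Dhifallah and Lu, 2021; Akhtiamov *et al.*, 2024]. We state the comparison in a form that avoids a factor $2^V$.

**Lemma 2.** *Let $X^v\in\mathbb R^{n\times d}$, $g^v\in\mathbb R^d$ and $h^v\in\mathbb R^n$ be independent standard Gaussians. For $\dot u\in(\mathbb R^d)^V$ and $\mathbf C=[\mathbf c^1,\dots,\mathbf c^V]\in\mathbb R^{n\times V}$, put*

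$$\Phi=\sum_v\langle\mathbf c^v,X^vu^v\rangle,\qquad\Lambda=\sum_v\Big[\|u^v\|\langle h^v,\mathbf c^v\rangle+\|\mathbf c^v\|\big(\langle g^v,u^v\rangle-\delta\sqrt d\,\|u^v\|\big)\Big].$$

*Let the two variables range over compact sets, with either one as the minimizing variable. For continuous $\psi$,*

$$\mathbb P\{\min\max(\Phi+\psi)\le0\}\le\mathbb P\{\min\max(\Lambda+\psi)\le0\}+Ve^{-d\delta^2/2}.$$

*Proof.* Take independent standard normals $\omega_v$, and put $\Phi'=\Phi+\sum_v(\omega_v-\delta\sqrt d)\|u^v\|\|\mathbf c^v\|$. The processes $\Phi'$ and $\Lambda$ have the same mean. The covariance of $\Phi'$ minus that of $\Lambda$ is

$$\sum_v\big(\|u^v\|\|u'^v\|-\langle u^v,u'^v\rangle\big)\big(\|\mathbf c^v\|\|\mathbf c'^v\|-\langle\mathbf c^v,\mathbf c'^v\rangle\big)\ge0 .$$

This vanishes if $\dot u=\dot u'$ or $\mathbf C=\mathbf C'$, so Gordon's theorem applies. Finally, $\Phi'\le\Phi$ unless some $\omega_v>\delta\sqrt d$. □

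Identify each $\mathcal S_k^v$ with $\mathbb R^d$, and let $\mathcal Q=d^{-1/2}(\mathcal Q_k\cap\dot{\mathcal S}_k)$.

**Lemma 3.** *Fix $\beta>0$, $x\in\mathbb R_+^V$ and unit vectors $e^v$. With $\eta=C\delta$, the following hold w.h.p.*

*(a) Every $\dot u\in\mathcal Q$ satisfies*

$$\sum_v\beta_v\langle e^v,u^v\rangle^2\le F_\beta(x)+\sum_v\beta_vp_v(\|u^v\|^2-x_v)+\eta\sum_v\beta_v(\|u^v\|^2+x_v).$$

*(b) Some $\dot u\in\mathcal Q$ has $\|u^v\|^2\le x_v$ and $\langle e^v,u^v\rangle\ge\sqrt{x_v(q_v-\eta)_+}$ for all $v$.*

*Proof.* Realize the samples as the normalized rows of $X^v$, and let

$$\mathcal G=\{\dot u:\|[X^1u^1,\dots,X^Vu^V]\|_{\infty,2}\le1\}.$$

All row norms lie in $(1\pm\delta)\sqrt d$ w.h.p., and then $(1-\delta)\mathcal G\subset\mathcal Q\subset(1+\delta)\mathcal G$. Since $|p_v|\le\rho$ and $q_v\le1$, this rescaling changes $\eta$ by $O(\delta)$. It suffices to prove both claims for $\mathcal G$ with $\eta=16\delta$.

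Let $H_i$ be the rows of $[h^1,\dots,h^V]$, and let $g_\perp^v$ be the component of $g^v$ orthogonal to $e^v$. By Gaussian concentration and Bernstein's inequality, w.h.p. for all $v$,

$$\begin{gathered}|\langle g^v,e^v\rangle|\le\delta\sqrt d,\qquad\big|\|g^v_\perp\|-\sqrt d\big|\le\delta\sqrt d,\\ \Big|\frac1d\sum_i\zeta_v(H_i)H_{iv}^2-(1-p_v)\Big|\le\delta,\qquad\Big|\frac1d\sum_i\zeta_v(H_i)^2H_{iv}^2-(1-q_v)\Big|\le\delta.\end{gathered}\tag{10}$$

*Part (a).* Let $\mathcal A$ be a compact set of points violating (a). In Lemma 2, minimize over $\dot u\in\mathcal A$, maximize over $\sum_v\|\mathbf c^v\|^2/\beta_v\le1$, and take $\psi=-\|\mathbf C\|_{1,2}$. If $\mathcal A$ meets $\mathcal G$, then $\min\max(\Phi+\psi)\le0$. We show that (10) implies $\min\max(\Lambda+\psi)>0$.

Fix $\dot u\in\mathcal A$, and write $x'_v=\|u^v\|^2$ and $s_v=\langle e^v,u^v\rangle$. We have $\|\mathbf C\|_{1,2}=\max_{\|Z\|_{\infty,2}\le1}\langle\mathbf C,Z\rangle$. The minimax theorem and Cauchy–Schwarz then give $\max_{\mathbf C}(\Lambda+\psi)\ge\sqrt{T_1}-\sqrt{T_2}$, where

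$$T_1=\sum_i\Delta(x',H_i),\qquad T_2=\sum_v\beta_v\big(|\langle g^v,u^v\rangle|+\delta\sqrt{dx'_v}\big)^2 .$$

By (10),

$$T_2/d\le\sum_v\beta_v\big(\sqrt{x'_v-s_v^2}+3\delta\sqrt{x'_v}\big)^2\le\sum_v\beta_v(x'_v-s_v^2+15\delta x'_v).$$

Bound the convex function $\Delta(\cdot,H_i)$ below by its tangent at $x$. Using (10) again,

$$T_1/d\ge\langle\beta,x'\rangle-F_\beta(x)-\sum_v\beta_vp_v(x'_v-x_v)-\delta\langle\beta,x'+2x\rangle .$$

Since $\dot u$ violates (a) with $\eta=16\delta$, we get $T_1>T_2$.

The resulting probability bound does not depend on $\mathcal A$. The violating points form a deterministic open set, and exhausting it by increasing compact sets proves (a).

*Part (b).* Let $\mathcal T=\{v:x_v>0,\ q_v>\eta\}$. Set $u^v=0$ and $\mathbf c^v=0$ outside $\mathcal T$. If $\mathcal T$ is empty, we are done. Otherwise let $\mathcal U$ be the compact convex set defined by

$$\|u^v\|^2\le x_v,\qquad\langle e^v,u^v\rangle=\sqrt{x_v(q_v-\eta)}\qquad(v\in\mathcal T).$$

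If $\mathcal U$ misses $\mathcal G$, its image under $\dot u\mapsto[X^vu^v]_{v\in\mathcal T}$ is strictly separated from the $\|\cdot\|_{\infty,2}$ unit ball. This gives

$$\min_{\|\mathbf C\|_F=1}\ \max_{\dot u\in\mathcal U}\ (\Phi+\|\mathbf C\|_{1,2})<0 .$$

In the corresponding problem for $\Lambda$, choose

$$u^v=\sqrt{x_v}\Big(\sqrt{q_v-\eta}\;e^v+\sqrt{1-q_v+\eta}\;g_\perp^v/\|g_\perp^v\|\Big).$$

Split $\sqrt{x_v}H_{iv}=Z_{iv}+E_{iv}$, where $E_{iv}=\zeta_v(H_i)\sqrt{x_v}H_{iv}$. The rows of $Z$ have norm at most one, so $\|\mathbf C\|_{1,2}+\langle\mathbf C,Z\rangle\ge0$. By (10), $\|E(:,v)\|^2\le dx_v(1-q_v+\delta)$. Hence

$$\Lambda+\|\mathbf C\|_{1,2}\ge\sum_{v\in\mathcal T}\|\mathbf c^v\|\sqrt{dx_v}\Big[(1-\delta)\sqrt{1-q_v+\eta}-\sqrt{1-q_v+\delta}-2\delta\Big].$$

Both radicands in the bracket lie in $[0,1]$. The bracket is therefore at least $(\eta-\delta)/2-3\delta>0$, and Lemma 2 finishes the proof. □

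### B. Proof of Theorem 4

We first bound the profile:

$$\langle\beta,x\rangle(1-3\rho\|x\|_1)\le F_\beta(x)\le\langle\beta,x\rangle-\rho\Big(\sqrt{\langle\beta,x\rangle}-\sqrt{\|\beta\|_\infty}\Big)_+^2.\tag{11}$$

For the lower bound, take $z=(\sqrt{x_v}G_v)_v$ if this vector has norm at most one, and $z=0$ otherwise. Then $\Delta\le(\sum_v\beta_vx_vG_v^2)(\sum_vx_vG_v^2)$, whose mean is at most $3\langle\beta,x\rangle\|x\|_1$. The upper bound is the triangle inequality in $\beta$-weighted $L^2$.

Maximizing the upper bound gives the right side of (9). Placing mass $1/(6\rho)$ on a largest coordinate of $\beta$ gives the left side. Concavity and symmetry give $\Psi_\infty(\mathbf 1)=\max f$.

Now fix $j$ and let $\beta=\beta^{(j)}$. Views with $\beta_v=0$ affect neither side of (8), so we discard them. If none remain, both sides vanish. With $e^v=P_k^v\mathbf d_j^v/\sqrt{\beta_v}$,

$$\theta_{kj}^2/d=\sup\Big\{\sum_v\beta_v\langle e^v,u^v\rangle^2:\ \dot u\in\mathcal Q,\ \|u^v\|^2\le B\Big\}.$$

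Let $x$ maximize $F_\beta(x)+\eta\langle\beta,x\rangle$ over the box $0\le x_v\le B$. A maximizer exists by (11), since $1+\eta<\rho$ for large $d$. First-order optimality gives

$$\sum_v\beta_v(p_v+\eta)(x'_v-x_v)\le0\quad\text{for every }x'\text{ in the box}.$$

Lemma 3 at this deterministic $x$ now yields, w.h.p.,

$$F_\beta(x)-\eta\langle\beta,x\rangle\le\theta_{kj}^2/d\le F_\beta(x)+2\eta\langle\beta,x\rangle .$$

Also $F_\beta(x)\le\Psi_B(\beta)\le F_\beta(x)+\eta\langle\beta,x\rangle$. It remains to show that $\langle\beta,x\rangle\le C\Psi_B(\beta)$.

If $x_v>0$, optimality gives $p_v\ge-\eta$. Thus $\mathbb E[(1-\zeta_v)G_v^2]\ge1-(1+\eta)/\rho\ge c$, and Cauchy–Schwarz gives $\mathbb E[(1-\zeta_v)^2G_v^2]\ge c^2$. Since $\sum_vx_v(1-\zeta_v)^2G_v^2=\|z\|^2\le1$, we obtain $\|x\|_1\le c^{-2}$.

For $s=c^2/(6\rho)$, the point $sx$ lies in the box, and (11) gives $\Psi_B(\beta)\ge F_\beta(sx)\ge s\langle\beta,x\rangle/2$. A union bound over $j$ completes the proof. □

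### C. Proofs of Theorems 1 and 6

**Step 1: the root.** The function $f$ is concave, with $f(0)=0$, $f'(0)=1$ and $f'(t)=1-\rho\,\mathbb E[\xi(\xi-t^{-1/2})_+]$. Since $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$,

$$1-3\rho t\le f'(t)\le1-\rho+\rho t^{-1/2}.$$

So $f'$ has a first zero $t_0\le(\rho/(\rho-1))^2$. On $[0,t_0]$, the function $\lambda f'-\sqrt f$ decreases strictly from $\lambda$ to a negative value. A root beyond $t_0$ would need $f=f'=0$, which concavity excludes. The root $t_*$ is therefore unique, and $t_*<t_0$.

Put $p=f'(t_*)\in(0,1]$. Concavity gives $\lambda^2p^2=f(t_*)\ge t_*p$, so $t_*\le\lambda^2p\le\lambda^2$. Together with $p\ge1-3\rho t_*$, this gives $p\ge(1+3\rho\lambda^2)^{-1}$. Hence $s:=\sqrt{f(t_*)}=\lambda p$ is bounded below uniformly in $V$.

**Step 2: the norms of the dual point.** Let $\dot u=\dot u^*/\sqrt d$. By (4), $\dot u\in\mathcal Q$, $\|\dot u\|\le\lambda$, and no $u^v$ vanishes. Since $\dot u^*$ is a projection, $\dot u$ maximizes

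$$J(\dot u)=V^{-1/2}\sum_v\langle y^v,u^v\rangle-\|\dot u\|^2/(2\lambda)$$

over $\mathcal Q$.

Condition on $\dot y$, and apply Lemma 3 with $\beta=\mathbf 1$, $x=t_*\mathbf 1/V$ and $e^v=y^v$. By symmetry, $p_v=p$ and $q_v=s^2/t_*$. Part (a) gives

$$S:=\sum_v\langle y^v,u^v\rangle^2\le s^2+p(\|\dot u\|^2-t_*)+O(\delta).$$

We have $V^{-1/2}\sum_v\langle y^v,u^v\rangle\le\sqrt S\le s/2+S/(2s)$ and $p/s=1/\lambda$. It follows that

$$J(\dot u)\le s-t_*/(2\lambda)+O(\delta).$$

Part (b) gives $\dot a\in\mathcal Q$ with $\|a^v\|^2\le t_*/V$ and $J(\dot a)\ge s-\|\dot a\|^2/(2\lambda)-O(\delta)$. Strong concavity gives $\|\dot u-\dot a\|^2\le2\lambda(J(\dot u)-J(\dot a))$. Therefore

$$\|\dot u-\dot a\|^2+(t_*-\|\dot a\|^2)=O(\delta).$$

Also $\sum_v(\sqrt{t_*/V}-\|a^v\|)^2\le t_*-\|\dot a\|^2$. The triangle inequality now shows that, w.h.p.,

$$\sum_v\big(\|u^v\|-\sqrt{t_*/V}\big)^2=O(\delta).\tag{12}$$

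**Step 3: the other classes.** Rotating view $v$ of class $k$ and of $\dot y$ within $\mathcal S_k^v$ preserves their joint law and rotates $u^v$. So $u^v/\|u^v\|$ is uniform on the unit sphere of $\mathcal S_k^v$.

On that sphere, $\omega\mapsto\|P_l^v\omega\|$ is 1-Lipschitz and has root mean square $\alpha_{kl}^v$. Spherical concentration and (12) give, w.h.p. for all $l\ne k$,

$$\sum_v\big(\|P_l^vu^v\|-\alpha_{kl}^v\sqrt{t_*/V}\big)^2=O(\delta).$$

For $j\in\mathcal I_l$, write $\mathbf d_j^v=X_j^v/\|X_j^v\|$, with $X_j^v$ standard Gaussian in $\mathcal S_l^v$. These vectors are independent of $\dot u$. Thus

$$\langle\mathbf d_j^v,u^{*v}\rangle=\frac{\sqrt d}{\|X_j^v\|}\,\|P_l^vu^v\|\,G_{jv},$$

where the $G_{jv}$ are independent standard normals. W.h.p., the first factor is $1+O(\delta)$ and $|G_{jv}|=O(\sqrt L)$ for all $j,v$. Since $L=o(d^{1/3})$, we conclude that w.h.p.

$$\max_{j\notin\mathcal I_k}\big|\pi_j(\dot u^*)-\sqrt{t_*}\,\Gamma_j\big|=O(\sqrt{\delta L})=o(1).\tag{13}$$

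**Step 4: Theorem 1.** Let $\alpha_{\max}=\max_{l\ne k,\,v}\alpha_{kl}^v$. By the Gaussian Poincaré inequality, $\max_j\Gamma_j$ has variance at most $\alpha_{\max}^2/V$. Keeping only a class and a view that attain $\alpha_{\max}$ gives $A_k\ge c\,\alpha_{\max}\sqrt{\log n/V}$. Hence $\max_j\Gamma_j=(1+o_P(1))A_k$, and (13) gives the formula for $\nu_k$.

By Bernstein's inequality, w.h.p.

$$\frac1n\sum_{i\in\mathcal I_k}\gamma^2\pi_i(\dot y)^2=\frac{\lambda^2}{nV}\sum_{i\in\mathcal I_k}\sum_vd\,\langle\mathbf d_i^v,y^v\rangle^2\ge\lambda^2(1-\delta)>1.\tag{14}$$

So the zero matrix is not a solution. Lemma 1(a) now gives both claims. □

**Step 5: Theorem 6.** Each sample is independent of its leave-one-out dictionary. By a union bound, (13) and (14) hold for all $N$ problems with probability tending to one.

For fixed $\kappa>0$, Gaussian concentration gives

$$\mathbb P\Big\{\Gamma_j>\bar\alpha+2(1+\kappa)\sqrt{\log N/V}\Big\}\le N^{-2(1+\kappa)^2}.$$

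Choose $\kappa$ small and sum over fewer than $N^2$ pairs of samples. With probability tending to one, $\nu_k<1$ in every problem, which proves the first claim. The second follows from (5) and Steps 1–4, applied to one sample of a class attaining $\bar\alpha$. □

## References

[Akhtiamov *et al.*, 2024] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.

[Bach, 2008] F. Bach. Consistency of the group Lasso and multiple kernel learning. *JMLR*, 9.

[Bodlaender *et al.*, 1990] H. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen. Computational complexity of norm-maximization. *Combinatorica*, 10.

[Dhifallah and Lu, 2021] O. Dhifallah and Y. M. Lu. On the inherent regularization effects of noise injection during training. In *ICML*.

[Eldar and Rauhut, 2010] Y. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inf. Theory*, 56.

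[Elfving, 1952] G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 23.

[Gordon, 1985] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50.

[Kaba *et al.*, 2021] M. Kaba, C. You, D. Robinson, E. Mallada, and R. Vidal. A nullspace property for subspace-preserving recovery. In *ICML*.

[Obozinski *et al.*, 2011] G. Obozinski, M. Wainwright, and M. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 39.

[Robinson *et al.*, 2019] D. Robinson, R. Vidal, and C. You. Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: Theoretical analysis. arXiv:1912.13091.

[Sagnol, 2011] G. Sagnol. A class of semidefinite programs with rank-one solutions. *Linear Algebra Appl.*, 435.

[Soltanolkotabi and Candès, 2012] M. Soltanolkotabi and E. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 40.

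[Wang, 2024] Y. Wang. Atomic recovery property for multi-view subspace-preserving recovery. In *IJCAI*, pages 5144–5152.

[Wang and Xu, 2016] Y.-X. Wang and H. Xu. Noisy sparse subspace clustering. *JMLR*, 17.

[Wang *et al.*, 2013] W. Wang, Y. Liang, and E. Xing. Sharp threshold for multivariate multi-response linear regression via block regularized Lasso. arXiv:1307.7993.

[Wang *et al.*, 2025] L. Wang, Y. Wang, X. He, Q. Xie, K. I. Kou, and Y. Y. Tang. From individual to universal: Regularized multi-view joint representation for multi-view subspace-preserving recovery. In *IJCAI*, pages 6325–6333.

[You and Vidal, 2015] C. You and R. Vidal. Subspace-sparse representation. arXiv:1507.01307.

[You *et al.*, 2016] C. You, C.-G. Li, D. Robinson, and R. Vidal. Oracle based active set algorithm for scalable elastic net subspace clustering. In *CVPR*.
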